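\documentclass[letterpaper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fh}{f^{(0)}}
\DeclareMathOperator{\Sym}{Sym}

\title{Context-aware reduced bases for multi-fidelity uncertainty quantification beyond the Kolmogorov width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-fidelity Monte Carlo estimators need low-fidelity models that are correlated with the high-fidelity model, but they do not need them to be accurate. Context-aware learning exploits this to choose the size of a reduced model, while the reduced basis is still built to approximate. This work asks whether bases chosen for correlation can beat the Kolmogorov width. We consider heat conduction with $d\geq3$ uncertain conductivities in an arbitrary geometry and with a compliant output. For $n$-dimensional bases built from snapshots, the best worst-case decay of $1-\rho^2$, where $\rho$ is the correlation coefficient, is $\exp(-\Theta(n^{1/(d-1)}))$. We show that the difference of two suitable Galerkin models of dimension $n$ achieves $\exp(-\Theta(n^{2/(d-1)}))$, so that the required dimension drops to its square root. No combination of Galerkin models of comparable total dimension has a better exponent. For non-compliant outputs, one model attains this rate. For compliant outputs, one model converges exponentially in some problems with slowly decaying widths, but for $d\geq4$ there are problems in which the second model is indispensable.
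\end{abstract}

\section{Introduction}

Reduced-basis models are a standard source of control variates in uncertainty quantification \cite{PWG16,VNGP15}. A multi-fidelity Monte Carlo (MFMC) estimator corrects the bias and the scale of such a model. Its error therefore depends on the model only through the evaluation cost and the correlation coefficient $\rho$.

Peherstorfer \cite{Pe19} and Farca\c{s} et al.~\cite{Fa23} argue that low-fidelity models should be trained for this context, and not for accuracy. Their context-aware estimators optimize the number of training samples. In the thermal block example of \cite{Fa23}, however, the basis comes from the usual greedy method, whose benchmark is the Kolmogorov width of the solution manifold. In this work, we ask what happens if the basis is context-aware too: \emph{can Galerkin models be much better as control variates than the Kolmogorov width allows them to be as approximations?}

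We show that they can, and we determine the best worst-case exponent. With $d$ conductivities and a compliant output, the width estimate of Bachmayr and Cohen \cite{BC17} gives $1-\rho^2\leq C\exp(-cn^{1/(d-1)})$ in dimension $n$. To our knowledge, this is the best rate available for arbitrary geometries. We replace $1/(d-1)$ by $2/(d-1)$ and prove that the new exponent is optimal. The construction uses the difference of two Galerkin outputs, and we prove that in general one does not suffice.

Several works are related in aim. Widths are used to analyze bases of control variates in \cite{Bo12}, and correlation is increased by transforming the inputs in \cite{Za24}. Bases and reduced matrices are optimized numerically for output error in \cite{BWGB07,MG23}. We are not aware of convergence rates beyond those given by widths in this line of work.

The closest mathematical precursor is the result of Boralevi et al.~\cite{Bor17} that polynomials of degree $L$ in $m$ variables have uniform determinantal representations of size of order $L^{m/2}$. A related splitting of the variables into two groups underlies the realizations in \cite{AGP25}. We borrow this splitting. Those matrices need not be coercive or symmetric, and they are not Galerkin projections of a given equation; our construction has to supply these properties. That prescribed small systems arise as projections is known for oblique projections of linear systems \cite{GVV03} and in the theory of essential matricial ranges \cite{LPP19}. Lemma~\ref{lem:embed} is a version for diffusion problems with loads. Our lower bounds use Warren's counting method \cite{Wa68} and a stability analysis of the pairing inequality behind the noncommutative Khintchine inequality \cite{Bu01}.

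Section~\ref{sec:pre} recalls the estimator and the reduced models. Section~\ref{sec:main} shows that snapshot bases are limited by the width and constructs bases that are not. Section~\ref{sec:ex} proves the lower bounds on heat conduction examples, including thermal blocks. Conclusions are drawn in Section~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

\subsection{Context-aware bi-fidelity Monte Carlo estimation}

The input $\bt$ is uniformly distributed on $\X=[1,10]^d$, as in the thermal block example of \cite{Fa23}. We assume $d\geq3$ and put $m=d-1$. The root-mean-square and maximum norms on $\X$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Constants $c,C>0$ may change from line to line. They do not depend on reduced spaces, their dimensions, or polynomial degrees.

Let the high-fidelity model $\fh$ have variance $\sigma_0^2>0$ and cost one. The correlation coefficient of a low-fidelity model $g$ satisfies
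\begin{equation}\label{eq:rho}
1-\rho^2(g)=\sigma_0^{-2}\min_{\alpha,\alpha_0\in\R}\|\fh-\alpha g-\alpha_0\|_2^2 ,
\end{equation}
where $\rho(g)=0$ for constant $g$. Suppose that $g$ takes $N$ high-fidelity evaluations to train and costs $w$ to evaluate. With budget $p$, and under the ordering conditions of \cite{PWG16}, the context-aware estimator has the mean-squared error \cite{Pe19,Fa23}
\begin{equation}\label{eq:mse}
\frac{\sigma_0^2}{p-N}\Big(\sqrt{1-\rho^2}+\sqrt{w\rho^2}\Big)^2 .
\end{equation}

\subsection{Reduced-basis low-fidelity models}

Let $\Omega$ be a bounded Lipschitz domain in any space dimension. Let $H\subset H^1(\Omega)$ consist of the functions that vanish on a boundary part of positive surface measure, with norm $\|v\|=\|\nabla v\|_{L^2(\Omega)}$. Given measurable $\psi_1,\dots,\psi_d\geq0$ with $\sum_i\psi_i=1$, set
\[
a_i(v,v')=\int_\Omega\psi_i\,\nabla v\cdot\nabla v'\,dx,\qquad a(v,v';\bt)=\sum_{i=1}^d\theta_i\,a_i(v,v').
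\]
In a thermal block \cite{RHP08}, $\psi_i$ is the indicator function of material $i$. Let $b,\ell\in H'$ be nonzero. For a closed subspace $V\subset H$, the Galerkin solution $u_V(\bt)\in V$ and its output are given by
\[
a(u_V(\bt),v;\bt)=b(v)\quad\text{for all }v\in V,\qquad f_V(\bt)=\ell(u_V(\bt)).
\]
We write $u=u_H$ and $\fh=f_H$. All outputs are homogeneous of degree $-1$ in $\bt$. The problem is \emph{compliant} if $\ell=b$, as in \cite{Fa23}, and \emph{non-compliant} if $\ell$ and $b$ are linearly independent. The Kolmogorov width is
\[
d_n=\inf_{\dim V\leq n}\ \sup_{\bt\in\X}\operatorname{dist}(u(\bt),V).
\]

In the compliant case, Galerkin orthogonality gives
\begin{equation}\label{eq:energy}
\operatorname{dist}(u(\bt),V)^2\leq\fh(\bt)-f_V(\bt)\leq10\operatorname{dist}(u(\bt),V)^2 .
\end{equation}
Thus, no space of dimension $n$ has an output error below $d_n^2$. It is shown in \cite{BC17} that $d_n\leq C\exp(-cn^{1/m})$. Restricting to spaces spanned by snapshots $u(\bt)$ loses at most a factor $n+1$ \cite{Bi11}. By \eqref{eq:rho} and \eqref{eq:energy}, there are spaces spanned by $n$ snapshots with
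\begin{equation}\label{eq:known}
1-\rho^2(f_V)\leq C\exp(-cn^{1/m}).
\end{equation}

We will use the following standard fact, which follows by expanding in Legendre polynomials.
\begin{itemize}
\item[(P)] If a fixed measure has a density that is bounded below by a positive constant on some cube, then every polynomial of degree at most $L$, $L\geq1$, and of $L^2$ norm one has monomial coefficients of total modulus at most $C^L$.
\end{itemize}

\section{Context-aware reduced bases}\label{sec:main}

\subsection{Bases that contain a snapshot}

We first show that the freedom to choose $\alpha$ and $\alpha_0$ in \eqref{eq:rho} does not help traditional bases. Let $\mathcal U=\{\bt\in\mathbb C^d:\operatorname{Re}\theta_i>1/2\text{ for all }i\}$ and $\one=(1,\dots,1)$.

\begin{lemma}\label{lem:an}
Let $0<\kappa<1$. If $h$ is holomorphic on $\mathcal U$ and $|h|\leq1$, then $|h|\leq C\|h\|_2^{1-\kappa}$ on a complex neighborhood of $\X$. The constant and the neighborhood depend only on $d$ and $\kappa$.
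\end{lemma}
\begin{proof}
The coefficient of $h$ for the orthonormal Legendre polynomial with multi-index $\gamma$ is bounded by $\|h\|_2$. It is also bounded by $C\varrho^{-|\gamma|}$ for some $\varrho>1$, and hence by $C\|h\|_2^{1-\kappa}\varrho^{-\kappa|\gamma|}$. On a small enough neighborhood of $\X$, the Legendre polynomials are bounded by $C\varrho^{\kappa|\gamma|/2}$. Summing the series gives the claim.
\end{proof}

\begin{lemma}\label{lem:norm}
Let the problem be compliant, let $f_V\not\equiv0$, and put $\epsilon=(1-\rho^2(f_V))^{1/2}$. Then, on the neighborhood of Lemma~\ref{lem:an},
\[
\Big|\frac{\fh}{\fh(\one)}-\frac{f_V}{f_V(\one)}\Big|\leq C\epsilon^{1-\kappa}.
\]
Moreover, $c\leq\sigma_0/\fh(\one)\leq1$. The constants depend only on $d$ and $\kappa$.
\end{lemma}
\begin{proof}
Call the two normalized functions $f$ and $g$. Since $f_V(\one)=\|b|_V\|^2$, coercivity shows that both are holomorphic and bounded by $2$ on $\mathcal U$, with values in $[1/10,1]$ on $\X$. Both equal $1$ at $\one$ and $1/2$ at $2\cdot\one$. Lemma~\ref{lem:an}, applied after subtracting the means, therefore bounds their variances from below.

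It follows that the coefficients $\alpha,\alpha_0$ that minimize the norm $\|h\|_2$ of $h=f-\alpha g-\alpha_0$ are bounded. We have $\|h\|_2\leq\epsilon$, and so $|h|\leq C\epsilon^{1-\kappa}$ near $\X$. The values of $h$ at $\one$ and $2\cdot\one$ are $1-\alpha-\alpha_0$ and $(1-\alpha)/2-\alpha_0$. Hence $|1-\alpha|+|\alpha_0|\leq C\epsilon^{1-\kappa}$, which gives the claim.
\end{proof}

\begin{proposition}\label{prop:snap}
Let the problem be compliant, and let $V$ have dimension at most $n$ and contain $u(\bt^*)$ for some $\bt^*\in\X$. For every $0<\kappa<1$,
\[
1-\rho^2(f_V)\geq c\,(d_n/\|b\|)^{4/(1-\kappa)},
\]
where $c$ depends only on $d$ and $\kappa$.
\end{proposition}
\begin{proof}
We have $f_V(\bt^*)=\fh(\bt^*)$. Lemma~\ref{lem:norm} at $\bt^*$ thus gives $|f_V(\one)/\fh(\one)-1|\leq C\epsilon^{1-\kappa}$. Using the lemma on all of $\X$, we obtain $\|\fh-f_V\|_\infty\leq C\|b\|^2\epsilon^{1-\kappa}$. The left-hand side is at least $d_n^2$ by \eqref{eq:energy}.
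\end{proof}

\subsection{Bases with prescribed reduced matrices}

\begin{assumption}\label{as:ind}
The functions $\psi_1,\dots,\psi_d$ are linearly independent in $L^\infty(\Omega)$.
\end{assumption}

For a thermal block, this means that every material occurs. Under Assumption~\ref{as:ind}, the function $\psi=(\psi_1,\dots,\psi_d)$ takes linearly independent values $q^{(1)},\dots,q^{(d)}$ at $d$ of its Lebesgue points. We take the unit vectors if every material occurs in pure form. Introduce the linear coordinates $(s,y_1,\dots,y_m)$ by
\begin{equation}\label{eq:coord}
\tau_j=q^{(j)}\cdot\bt,\qquad s=\frac1d\sum_{j=1}^d\tau_j,\qquad y_i=r(\tau_d-\tau_i),\qquad r=\frac1{2d^2},
\end{equation}
and put $z=y/s$. On $\X$, we have $1\leq s\leq10$ and $|z|^2\leq81mr^2\leq1/2$.

The next lemma shows that the reduced matrices can be chosen freely in a fixed neighborhood. The price is a factor $\eta$ in the load, to which the correlation coefficient is insensitive.

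\begin{lemma}\label{lem:embed}
Let Assumption~\ref{as:ind} hold. There is $\eta>0$ with the following property. Let $n\geq1$, let $M,D_1,\dots,D_m\in\R^{n\times n}$ be symmetric with $\|M\|\leq1/4$ and $\|D_i\|\leq1$, and let $\hat b,\hat c\in\R^n$ have norm at most one. Put
\[
\hat A(\bt)=s(I-M)-\sum_{i=1}^my_iD_i .
\]
Then there is a space $V$ of dimension $n$ with $f_V=\eta^2\,\hat c^T\hat A^{-1}\hat b$ in the non-compliant case and $f_V=\eta^2\,\hat b^T\hat A^{-1}\hat b$ in the compliant case.
\end{lemma}
\begin{proof}
Call $\mathbf a(v)=(a_i(v,v))_{i\leq d}$ the energy vector of $v$. Call $v$ and $v'$ decoupled if $a_i(v,v')=0$ for all $i$. Being decoupled from finitely many given functions is a condition of finite codimension. Let $\mathcal C$ be the open cone of combinations of $q^{(1)},\dots,q^{(d)}$ with positive coefficients.

Step 1: We show that every subspace $H_0\subset H$ of finite codimension contains a function with any prescribed energy vector $q\in\mathcal C$. Fix a finite-dimensional space of test functions on the unit ball whose dimension exceeds the codimension of $H_0$. Rescale it to a small ball $O$ centered at the Lebesgue point that belongs to $q^{(j)}$. The rescaled space contains some $v\in H_0$ with $\|v\|=1$. Moreover, $|\nabla v|^2\leq K/|O|$ with $K$ independent of $O$. Therefore,
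\[
|\mathbf a(v)-q^{(j)}|\leq\frac K{|O|}\int_O|\psi-q^{(j)}|\,dx ,
\]
which tends to zero as $O$ shrinks. We can thus pick, one after another, mutually decoupled $v_1,\dots,v_d\in H_0$ with $\mathbf a(v_j)$ as close to $q^{(j)}$ as we wish. For close enough choices, $q=\sum_j\lambda_j\mathbf a(v_j)$ with $\lambda_j>0$. The function $\sum_j\sqrt{\lambda_j}\,v_j$ has energy vector $q$.

Step 2: We have $\hat A=\sum_j\tau_jS_j$ with $S_i=(I-M)/d+rD_i$ for $i\leq m$ and $S_d=(I-M)/d-r\sum_iD_i$. These matrices satisfy $I/(4d)\preceq S_j\preceq I$. Fix a basis $\tilde q^{(1)},\dots,\tilde q^{(d)}\in\mathcal C$ sufficiently close to $q^{(1)},\dots,q^{(d)}$. Then, for all $n$ and all admissible matrices,
\[
\hat A(\bt)=\sum_j(\tilde q^{(j)}\cdot\bt)\,\tilde S_j,\qquad\tilde S_j\succeq I/(8d).
\]
In the non-compliant case, fix $v_b,v_\ell\in H$ with $b(v_b)=\ell(v_\ell)=1$ and $b(v_\ell)=\ell(v_b)=0$. In the compliant case, fix $v_b$ with $b(v_b)=1$ and put $v_\ell=0$. For $\xi\in\R^n$, let $\Phi_0\xi=\eta(\hat b^T\xi)v_b+\eta(\hat c^T\xi)v_\ell$. The form $a(\Phi_0\,\cdot,\Phi_0\,\cdot\,;\bt)$ has the matrix $\sum_j(\tilde q^{(j)}\cdot\bt)Y_j$, where the $Y_j$ are symmetric and $\|Y_j\|\leq C\eta^2$. Choose $\eta$ such that $C\eta^2\leq1/(8d)$.

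Step 3: By Step 1, there are mutually decoupled functions $v_{jk}$, $j\leq d$, $k\leq n$, with $\mathbf a(v_{jk})=\tilde q^{(j)}$ that are decoupled from $v_b,v_\ell$ and annihilated by $b,\ell$. Define
\[
\Phi\xi=\Phi_0\xi+\sum_{j,k}\big[(\tilde S_j-Y_j)^{1/2}\xi\big]_k\,v_{jk}.
\]
Then $a(\Phi\xi,\Phi\xi';\bt)=\xi^T\hat A(\bt)\xi'$, so $\Phi$ is injective. Also $b(\Phi\xi)=\eta\hat b^T\xi$ and, in the non-compliant case, $\ell(\Phi\xi)=\eta\hat c^T\xi$. Take $V=\Phi(\R^n)$.
\end{proof}

\begin{rmk}
For a thermal block, one can skip Step 1, keep the unit vectors as $\tilde q^{(j)}$, and take orthonormal functions $v_{jk}$ supported in material $j$. The lemma then also holds in a finite element space in which each material supports at least $n+4$ nodal basis functions.
\end{rmk}

\subsection{Bases with the square root of the dimension}

\begin{proposition}\label{prop:main}
Let Assumption~\ref{as:ind} hold and let $n$ be sufficiently large. In the non-compliant case there is a model $g=f_V$, and in the compliant case a model $g=f_{V_+}-f_{V_-}$, with spaces of dimension at most $n$, such that
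\[
\|\fh-\alpha g\|_\infty\leq C\exp(-cn^{2/m})\qquad\text{for some }0<\alpha\leq\exp(Cn^{2/m}).
\]
In particular, $1-\rho^2(g)\leq C\exp(-cn^{2/m})$.
\end{proposition}
\begin{proof}
Let $J=2\lceil m/2\rceil$ and let $L$ be the largest perfect square with $JL^{m/2}\leq n$. Then $L$ is of order $n^{2/m}$. Let $(i_1,\dots,i_J)$ be $(1,\dots,m)$ for even $m$ and $(m,1,\dots,m-1,m)$ for odd $m$.

Step 1 (rational approximation): The vector $\bt/s$ is an affine function of $z$, and so is the operator $A(z)$ on $H$ that represents $a(\cdot,\cdot;\bt/s)$. On $Z=z(\X)$, its spectrum lies in $[1/10,10]$. Truncating the series $A^{-1}=\frac1{10}\sum_k(I-A/10)^k$ gives a polynomial $P_0$ of degree at most $L/2$ with
\[
|s\fh(\bt)-P_0(z)|\leq Ce^{-cL}\qquad\text{on }\X .
\]
Since $Z$ has interior points, (P) bounds the coefficients of $P_0$ by $C^L$. Put
\[
h=4^{-2J-1},\qquad t_k=\frac{hk}L,\qquad\omega(\lambda)=\prod_{k=1}^L(1-t_k\lambda),\qquad Q(z)=\prod_{j=1}^J\omega(z_{i_j}).
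\]
Let $\tilde Q$ consist of the terms of $Q$ of degree less than $L/2$. On $Z$, we have $Q\geq2^{-JL}$ and $|Q-\tilde Q|\leq2^{JL}h^{L/2}$, so that $|\tilde Q/Q-1|\leq2^{-L}$. Thus $P=P_0\tilde Q$ has degree less than $L$, its coefficients are bounded by $C^L$, and
\begin{equation}\label{eq:PQ}
|s\fh-P/Q|\leq Ce^{-cL}\qquad\text{on }\X .
\end{equation}

Step 2 (splitting the variables): Let $\mu=\lfloor m/2\rfloor$ and let $v(\lambda)$ be the row vector $(1,\lambda,\dots,\lambda^{L-1})$. For even $m$, put $X_0=X_0'=1$. For odd $m$, let $X_0$ and $X_0'$ be the row vectors with entries $z_m^k$ and $z_m^{k\sqrt L}$, respectively, for $0\leq k<\sqrt L$. Define
\[
X=X_0\otimes v(z_1)\otimes\dots\otimes v(z_\mu),\qquad X'=X_0'\otimes v(z_{2\mu})\otimes\dots\otimes v(z_{\mu+1}).
\]
Every monomial with exponents less than $L$ is, in exactly one way, an entry of $X$ times an entry of $X'$. Hence $P=X\Xi X'^T$, where $\Xi$ holds the coefficients of $P$. Expand $X$ and $X'$ with the identity $U\otimes v=U(I\otimes v)$ for row vectors, and absorb $\Xi$ into the factor on its left. This gives
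\[
P(z)=G_1(z_{i_1})\cdots G_J(z_{i_J}).
\]
Each $G_j$ is a matrix polynomial of degree less than $L$ with coefficients of norm at most $C^L$. It has at most $L^{m/2-1}$ rows or at most $L^{m/2-1}$ columns.

Step 3 (diagonal resolvents): Partial fractions give
\[
\frac{G_j(\lambda)}{\omega(\lambda)}=\sum_{k=1}^L\frac{K_{jk}}{1-t_k\lambda},\qquad K_{jk}=\frac{t_k^{L-1}G_j(1/t_k)}{\prod_{k'\neq k}(t_k-t_{k'})}.
\]
The denominator of $K_{jk}$ has modulus $(h/L)^{L-1}(k-1)!\,(L-k)!\geq(h/(2e))^{L-1}$, and so $\|K_{jk}\|\leq C^L$. Write $K_{jk}$ as $K_{jk}I$ or $IK_{jk}$, whichever has the smaller identity matrix, and stack the factors over $k$. We obtain
\[
G_j(z_{i_j})/\omega(z_{i_j})=E_jR_jF_j,\qquad R_j=(I-z_{i_j}\Lambda_j)^{-1},\qquad\Lambda_j=\operatorname{diag}(t_1I,\dots,t_LI).
\]
Here $\Lambda_j$ has size at most $L^{m/2}$, and $E_j,F_j$ are constant matrices of norm at most $C^L$.

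Step 4 (weak symmetric coupling): The matrix $R=\operatorname{diag}(R_1,\dots,R_J)$ has size at most $n$ and satisfies $\|R\|\leq2$. Its inverse is $I-\sum_iz_iD_i$ with diagonal matrices $D_i$ of norm at most one. Let $M_0$ be the symmetric block matrix whose only nonzero blocks are $F_jE_{j+1}$ in the positions $(j,j+1)$ and their transposes. Choose $\Gamma=C^L\geq e^L$ at least as large as $\|M_0\|$, $\|E_1\|$ and $\|F_J\|$. Let $\hat c$ have the first block $E_1^T/\Gamma$ and let $\hat b$ have the last block $F_J/\Gamma$, all other blocks being zero. With $\delta=\Gamma^{-J-3}$, expand
\[
\hat c^T(R^{-1}-\delta M_0)^{-1}\hat b=\sum_{k\geq0}\delta^k\,\hat c^TR(M_0R)^k\hat b .
\]
Each factor $M_0$ changes the block index by one. Hence the terms with $k<J-1$ vanish, and the term with $k=J-1$ is $\delta^{J-1}\Gamma^{-2}P/Q$. The remaining terms sum to at most $4(2\delta\Gamma)^J$ in modulus. It follows that
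\begin{equation}\label{eq:couple}
\big|\Gamma^2\delta^{1-J}\,\hat c^T(R^{-1}-\delta M_0)^{-1}\hat b-P/Q\big|\leq2^{J+2}/\Gamma\leq Ce^{-L}.
\end{equation}

Step 5 (the spaces): Apply Lemma~\ref{lem:embed} with $M=\delta M_0$, so that $\hat A=s(R^{-1}-\delta M_0)$. In the non-compliant case, this gives $g=f_V=\eta^2\hat c^T\hat A^{-1}\hat b$. In the compliant case, apply it with each of the loads $(\hat b\pm\hat c)/2$ to get $V_\pm$. By symmetry of $\hat A$, the difference $g=f_{V_+}-f_{V_-}$ is again $\eta^2\hat c^T\hat A^{-1}\hat b$. The claim follows from \eqref{eq:PQ} and \eqref{eq:couple} with $\alpha=\eta^{-2}\Gamma^2\delta^{1-J}\leq C^L$.
\end{proof}

\begin{rmk}\label{rmk:train}
The polynomial $P_0$ can be replaced by the interpolant at Fekete points of $Z$, whose Lebesgue constant is at most the number of points. The reduced matrices are then determined by $N=O(L^m)=O(n^2)$ high-fidelity outputs. In terms of training samples, the accuracy rate is $\exp(-cN^{1/m})$, as in \eqref{eq:known}. The reduced dimension is $O(\sqrt N)$ instead of $N$.
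\end{rmk}

\section{Examples and discussion}\label{sec:ex}

Section~\ref{sec:rod} proves lower bounds for one-dimensional problems. Section~\ref{sec:tb} transfers the optimality of the rate to thermal blocks, and Section~\ref{sec:est} returns to the estimator.

\subsection{Heat conduction in a one-dimensional spatial domain}\label{sec:rod}

\subsubsection{Setup}

From now on, $(s,y)$ are the coordinates \eqref{eq:coord} with $\tau=\bt$. Let $\nu$ be a probability measure on $[-1,1]^m$, and let $\phi:(0,1)\to[-1,1]^m$ be measurable with law $\nu$. The \emph{rod with law $\nu$} is the compliant problem on $\Omega=(0,1)$ with the boundary condition $v(0)=0$, the load $b(v)=v(1)$, and
\[
\psi_i=\frac1d+r\phi_i\quad(i\leq m),\qquad\psi_d=\frac1d-r\sum_{i=1}^m\phi_i .
\]
Its conductivity is $s-y\cdot\phi$. We identify $H$ with $L^2(0,1)$ by differentiation. Then $b$ is the constant function one, and
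\[
u(\bt)=\frac1{s-y\cdot\phi},\qquad\fh(\bt)=\int\frac{\nu(dt)}{s-y\cdot t}.
\]

Let $\tilde\nu$ be a signed measure on $[-1,1]^m$ of total variation at most two, and let $h=\int(s-y\cdot t)^{-1}\tilde\nu(dt)$. At $s=1$, the Taylor coefficient of $y^\gamma$ in $h$ is the moment of $t^\gamma$ times a multinomial coefficient. Lemma~\ref{lem:an} and Cauchy's estimates therefore give
\begin{equation}\label{eq:mom}
\Big|\int t^\gamma\,\tilde\nu(dt)\Big|\leq C^{|\gamma|+1}\|h\|_2^{1/2}.
\end{equation}

\begin{lemma}\label{lem:width}
If $\nu$ has a density that is bounded below by a positive constant on some cube, then $d_n\geq\exp(-Cn^{1/m})$.
\end{lemma}
\begin{proof}
Let $\dim V\leq n$, and let $L$ be minimal with $\binom{L+m}m>n$. There is a polynomial $q$ of degree at most $L$ with $\int q^2d\nu=1$ and $q(\phi)\perp V$. For $\tilde\nu=q\nu$, we have $|h|=|\langle q(\phi),u\rangle|\leq\delta$ on $\X$, where $\delta=\sup_{\bt}\operatorname{dist}(u(\bt),V)$. By \eqref{eq:mom} and (P), $1=\int q\,d\tilde\nu\leq C^L\delta^{1/2}$.
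\end{proof}

\subsubsection{Any number of reduced models}

Let $\mathcal G_n$ consist of all functions $\alpha_0+\hat c^T(\sum_i\theta_i\hat A_i)^{-1}\hat b$, where the $n\times n$ matrices $\hat A_i$ are positive semidefinite and sum to $I$. No bound is imposed on $\alpha_0,\hat b,\hat c$. Using orthonormal bases and block diagonal matrices, we see that $\mathcal G_n$ contains every function $\alpha_0+\sum_j\alpha_jf_{V_j}$ with $\sum_j\dim V_j\leq n$.

\begin{proposition}\label{prop:low}
There is a rod such that, for all sufficiently large $n$,
\[
d_n\geq\exp(-Cn^{1/m})\qquad\text{and}\qquad\inf_{g\in\mathcal G_n}\|\fh-g\|_2\geq\exp(-Cn^{2/m}).
\]
\end{proposition}
\begin{proof}
Let $\nu_0$ be the product arcsine law on $[-1,1]^m$ and let $T_\gamma$ be the product Chebyshev polynomials. For independent $\zeta_\gamma$ that are uniform on $[-1,1]$, put
\[
\nu_\zeta=\Big(1+\sum_{\gamma\neq0}2^{-m-1-|\gamma|}\zeta_\gamma T_\gamma\Big)\nu_0 .
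\]
The factor in parentheses lies in $[1/2,3/2]$, so Lemma~\ref{lem:width} applies for every $\zeta$. The outputs $f_\zeta$ take values in $[1/10,1]$ and are uniformly Lipschitz on $\X$.

Step 1: Suppose that $f_\zeta$ and $f_{\zeta'}$ differ by at most $3\epsilon$ on an $\epsilon$-net of $\X$. Then $\|f_\zeta-f_{\zeta'}\|_\infty\leq C\epsilon$. By \eqref{eq:mom}, (P) and the orthogonality of the $T_\gamma$, we get $|\zeta_\gamma-\zeta'_\gamma|\leq C^L\epsilon^{1/2}$ for $0<|\gamma|\leq L$. Fix $K$ such that this is at most $e^{-L}$ for $\epsilon=e^{-KL}$. There are at least $L^m/m!$ such indices $\gamma$. Hence any set of $\zeta$ whose outputs differ pairwise by at most $3\epsilon$ on the net has outer probability at most $\exp(-L^{m+1}/m!)$.

Step 2: We use the following form of Warren's theorem \cite{Wa68,GJ95}: $k$ real polynomials of degree at most $\Delta$ in $l\leq k$ variables take at most $(8e\Delta k/l)^l$ sign patterns in $\{-,0,+\}^k$. Let $n\leq L^{m/2}$, and take a net with at most $C\epsilon^{-d}$ points. An element $g\in\mathcal G_n$ is described by at most $(d+3)n^2$ real parameters. For $\bt$ in the net and $j\epsilon\in[0,2]$, $j\in\mathbb Z$, the number $g(\bt)-j\epsilon$ has the sign of
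\[
(\alpha_0-j\epsilon)\det\hat A(\bt)+\hat c^T\operatorname{adj}(\hat A(\bt))\,\hat b,\qquad\hat A(\bt)=\sum_i\theta_i\hat A_i .
\]
These are at most $C\epsilon^{-d-1}$ polynomials of degree at most $n+1$ in the parameters. For large $L$, they take at most $\exp(CLn^2)$ sign patterns.

If $f_\zeta$ and $f_{\zeta'}$ are uniformly within $\epsilon$ of two models with the same pattern, then they differ by at most $3\epsilon$ on the net. Thus $f_\zeta$ is uniformly within $\epsilon$ of an element of $\mathcal G_n$ with outer probability at most $\exp(CLn^2-L^{m+1}/m!)$. For $n=n_L=\lfloor c_1L^{m/2}\rfloor$ with small $c_1>0$, this is summable in $L$. By the Borel--Cantelli lemma, there is a $\zeta$ such that $\fh=f_\zeta$ satisfies
\begin{equation}\label{eq:sup}
\|\fh-g\|_\infty\geq e^{-KL}\qquad\text{for all }g\in\mathcal G_{n_L}\text{ and all large }L.
\end{equation}

Step 3: A truncated Neumann series gives a polynomial $P(\bt)$ of degree at most $CL$ with $\|\fh-P\|_\infty\leq e^{-2KL}$. For $g\in\mathcal G_n$ with $n=n_L$, the function $(P-g)\det\hat A$ is a polynomial of degree $\Delta\leq n+CL$. On $\X$, we have $0\leq\partial_i\log\det\hat A\leq n$. The determinant therefore varies by a factor of at most $e^d$ on each subcube of side $1/n$. The maximum of a polynomial of degree $\Delta$ on a cube is at most $(\Delta+1)^d$ times its root mean square there. Hence
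\[
\|P-g\|_\infty\leq C(\Delta+1)^dn^{d/2}\|P-g\|_2\leq L^C\|P-g\|_2 .
\]
With \eqref{eq:sup}, this gives $\|\fh-g\|_2\geq e^{-2KL}$ for large $L$. For general $n$, take the least $L$ with $n_L\geq n$ and use $\mathcal G_n\subset\mathcal G_{n_L}$.
\end{proof}

The same output arises if the rod is prolonged to $(0,2)$, loaded at $2$ and observed at $1$. The exponent $2/m$ in Proposition~\ref{prop:main} is therefore optimal in both the compliant and the non-compliant case.

\subsubsection{One reduced model}

We next ask whether the second space is needed in the compliant case. The answer depends on the problem, and it is not determined by the output and the widths.

\begin{proposition}\label{prop:one}
\begin{itemize}
\item[(a)] For the rod whose law is uniform on the unit sphere of $\R^m$, every space $V$ of dimension at most $n$ satisfies
\[
1-\rho^2(f_V)\geq\exp(-Cn^{1/(m-1)}).
\]
\item[(b)] Let $\nu$ be any rotation-invariant law on the closed unit ball. Prolong the rod with law $\nu$ to $(0,2)$ by $d$ intervals of the pure materials, and keep the load and the output at the point $1$. This changes neither $\fh$ nor $d_n$. For every $n\geq d$, there is a space $V$ of dimension at most $n$ with
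\[
\|\fh-\eta^{-2}f_V\|_\infty\leq Ce^{-cn},
\]
where $\eta$ is independent of $n$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The idea is that high correlation forces the reduced matrices to nearly commute on the load. We may assume $f_V\not\equiv0$. Let $\Pi$ be the orthogonal projection onto $V$. Put $D_i=\Pi\phi_i|_V$, $D(y)=\sum_iy_iD_i$ and $\hat b=\Pi b/\|\Pi b\|$. Then $f_V/f_V(\one)=\langle\hat b,(s-D(y))^{-1}\hat b\rangle$. Since $\sum_i\phi_i^2=1$,
\begin{equation}\label{eq:row}
\sum_iD_i^2\preceq I .
\end{equation}
Let $\epsilon^2=1-\rho^2(f_V)$. Lemma~\ref{lem:norm} with $\kappa=1/2$ and Cauchy's estimates show that, for $k\geq1$, all coefficients of the polynomial
\begin{equation}\label{eq:jets}
\langle\hat b,D(y)^k\hat b\rangle-\int(y\cdot t)^k\,\nu(dt)
\end{equation}
are bounded by $C^k\epsilon^{1/2}$.

Take the expectation of \eqref{eq:jets}, with $2k$ in place of $k$, for a standard Gaussian vector $y$. The second term gives $(2k-1)!!$ because $|t|=1$. By Wick's formula, the first term gives $\sum_\pi W_\pi$. Here $\pi$ runs over the $(2k-1)!!$ pairings of $\{1,\dots,2k\}$, and $W_\pi$ is the sum of $\langle\hat b,D_{i_1}\cdots D_{i_{2k}}\hat b\rangle$ over all index sequences that are constant on each pair. Gaussian moments of order $2k$ are at most $(2k-1)!!$, and so
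\begin{equation}\label{eq:wick}
\sum_\pi(1-W_\pi)\leq C^k(2k-1)!!\,\epsilon^{1/2}.
\end{equation}

Each term on the left is nonnegative. To see this, read the product in $W_\pi$ from right to left. The first member of a pair applies the map $v\mapsto(D_iv)_i$, which creates a tensor index. The second member applies the adjoint $(v_i)_i\mapsto\sum_iD_iv_i$ to that index. Both maps are contractions by \eqref{eq:row}, also when tensored with the identity on the other open indices. Hence $|W_\pi|\leq1$.

Now consider the tensor $T=(D_{i_1}\cdots D_{i_k}\hat b)_{i_1,\dots,i_k}\in(\R^m)^{\otimes k}\otimes V$. By \eqref{eq:row}, $\|T\|\leq1$. Let $\Sym$ be the orthogonal projection that averages over permutations of the $k$ indices. There are $k!$ pairings that match the first $k$ positions with the last $k$, and their values $W_\pi$ sum to $k!\,\|\Sym T\|^2$. Keep only these in \eqref{eq:wick} and use $(2k-1)!!\leq2^kk!$. This gives
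\[
\|T-\Sym T\|^2\leq1-\|\Sym T\|^2\leq C^k\epsilon^{1/2}.
\]
The number $\langle\hat b,(\Sym T)_{i_1,\dots,i_k}\rangle$ is a coefficient of $\langle\hat b,D(y)^k\hat b\rangle$ divided by the corresponding multinomial coefficient. With \eqref{eq:jets}, we obtain for every index sequence
\[
\Big|\langle\hat b,D_{i_1}\cdots D_{i_k}\hat b\rangle-\int t_{i_1}\cdots t_{i_k}\,\nu(dt)\Big|\leq C^k\epsilon^{1/4}.
\]

Let $L$ be minimal with $\binom{L+m-1}{m-1}>n$. The vectors $D_1^{\gamma_1}\cdots D_{m-1}^{\gamma_{m-1}}\hat b$, $|\gamma|\leq L$, lie in $V$, so their Gram matrix is singular. By the last estimate, it is within $C^L\epsilon^{1/4}$ in operator norm of the Gram matrix of the corresponding monomials in $L^2(\nu)$. The law of $(t_1,\dots,t_{m-1})$ has a density that is bounded below near zero. By (P), the least eigenvalue of the second Gram matrix is at least $C^{-L}$. Hence $\epsilon\geq C^{-L}$, which proves (a).

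(b) The derivative of the solution vanishes on $(1,2)$, so the output and the widths are unchanged. By rotation invariance,
\[
\fh=\frac1s\int\frac{\nu(dt)}{1-|z|^2t_1^2}.
\]
Let $L=\lfloor n/d\rfloor$. By Carath\'eodory's theorem, there are nodes $\varrho_1,\dots,\varrho_L\in[0,1]$ and weights $\lambda_k\geq0$ with $\sum_k\lambda_k\varrho_k^{2j}=\int t_1^{2j}d\nu$ for $0\leq j<L$. Let $e_0,\dots,e_m$ be the unit vectors of $\R^d$, and put
\[
D_i=\bigoplus_{k=1}^L\varrho_k(e_0e_i^T+e_ie_0^T),\qquad\hat b=\bigoplus_{k=1}^L\sqrt{\lambda_k}\,e_0 .
\]
The pure materials occur, so Lemma~\ref{lem:embed} applies with $\tau=\bt$ and $M=0$. It gives a space of dimension $dL$ with
\[
\eta^{-2}f_V=\frac1s\sum_{k=1}^L\frac{\lambda_k}{1-|z|^2\varrho_k^2}.
\]
The two expansions in powers of $|z|^2\leq1/2$ agree in their first $L$ terms, and so the error is at most $C2^{-L}$.
\end{proof}

For $d\geq4$, we have $2/m>1/(m-1)$. In the problem of part (a), the pair of Proposition~\ref{prop:main} thus has a strictly better exponent than any single space. In contrast, take $\nu$ uniform on the ball in part (b). Then one space has exponentially decaying $1-\rho^2$ with a fixed coefficient $\alpha=\eta^{-2}$. Yet, by Lemma~\ref{lem:width} and \eqref{eq:energy}, the output error of every space of dimension $n$ is at least $\exp(-Cn^{1/m})$.

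\subsection{Heat conduction in a two-dimensional spatial domain}\label{sec:tb}

A \emph{layout} is a partition of the unit square into $B_1\times B_2$ equal rectangles, each filled with one of the $d$ materials, such that all materials occur. The numbers $B_1,B_2$ are arbitrary. The temperature vanishes at the top, a unit flux enters at the base, the sides are insulated, and the output is the integral of the temperature over the base. This problem is compliant, with $\fh(\one)=\|b\|^2=1$.

\begin{lemma}\label{lem:lam}
For every rod, every $n$ and every $\delta>0$, there is a layout whose output is uniformly within $\delta$ of that of the rod, and whose width $d_n$ is at least that of the rod minus $\delta$.
\end{lemma}
\begin{proof}
Regard the rod as a problem on the square whose coefficient depends only on the distance from the top. Approximate $\psi$ in $L^1$ by a function that is constant on equal horizontal layers, with positive rational entries that sum to one. Fill each layer periodically with thin vertical stripes that have these volume fractions. With a common stripe width, this is a layout.

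By the lamination formula and the locality of H-convergence \cite[Chapter~1]{Al02}, the solutions converge weakly in $H$ as the stripes become thin. The limit problem has a diagonal conductivity that is constant in each layer, with the arithmetic mean $\psi\cdot\bt$ as its vertical entry. Its solution is independent of the horizontal variable and solves the layered one-dimensional problem. All solution maps are uniformly bounded and Lipschitz in $\bt$. A diagonal sequence of layouts therefore has solutions $u_k(\bt)$ that converge weakly to the rod solution $u(\bt)$ for every $\bt\in\X$.

By equicontinuity, the outputs converge uniformly. So do the projections $\Pi u_k$, for every orthogonal projection $\Pi$ of finite rank. Since $u(\X)$ is compact, we can choose $\Pi$ with $\sup_{\bt}\|u-\Pi u\|<\delta/2$. Projecting does not increase widths, and the claim follows for large $k$.
\end{proof}

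For a layout, consider the infimum of $1-\rho^2(f_V)$ over spaces spanned by at most $n$ snapshots. Let $\mathcal E_{\mathrm{snap}}(n)$ be the supremum of this number over all layouts. Define $\mathcal E_{\mathrm{pair}}(n)$ in the same way with the models $f_{V_+}-f_{V_-}$, where $V_\pm$ are arbitrary spaces of dimension at most $n$.

\begin{proposition}\label{prop:tb}
For fixed $d\geq3$ and $n\to\infty$,
\[
\mathcal E_{\mathrm{snap}}(n)=\exp\big(-\Theta(n^{1/(d-1)})\big),\qquad\mathcal E_{\mathrm{pair}}(n)=\exp\big(-\Theta(n^{2/(d-1)})\big).
\]
The second rate is unchanged if arbitrary linear combinations of Galerkin outputs with total dimension at most $2n$ are allowed.
\end{proposition}
\begin{proof}
All layouts share the space $H$, the load $b$ and the vectors $q^{(j)}$. By Lemma~\ref{lem:norm}, they satisfy $c\leq\sigma_0\leq1$. The constants in \eqref{eq:known} and in Proposition~\ref{prop:main} therefore depend only on $d$, which gives the upper bounds.

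For the lower bounds, apply Lemma~\ref{lem:lam} to the rod of Proposition~\ref{prop:low}. Choose $\delta$ smaller than half of the width $d_n$ of the rod and half of the $\|\cdot\|_2$ distance from its output to $\mathcal G_{2n}$. For the resulting layout, Proposition~\ref{prop:snap} gives the first lower bound and \eqref{eq:rho} gives the second.
\end{proof}

\subsection{Context-aware multi-fidelity estimation}\label{sec:est}

Suppose that a reduced model of dimension $n$ costs $c_cn^\beta$ with $\beta>0$, which is the algebraic cost rate used in \cite{Fa23}. A small $c_c$ corresponds to an expensive high-fidelity model. For large budgets, the ratio of \eqref{eq:mse} to the error of standard Monte Carlo tends to $(\sqrt{1-\rho^2}+\sqrt{w\rho^2})^2$. For the rod of Proposition~\ref{prop:low} and $c_c\to0$, the best attainable ratio is of order
\[
c_c\,(\log(1/c_c))^{\beta m}\quad\text{with snapshot bases},\qquad c_c\,(\log(1/c_c))^{\beta m/2}\quad\text{with pairs of bases}.
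\]
For the upper bounds, choose $n$ in \eqref{eq:known} or Proposition~\ref{prop:main} just large enough that $1-\rho^2\leq c_c$. Conversely, a ratio below $c_c^{1/2}$ requires $1-\rho^2\leq c_c^{1/2}$. By Propositions~\ref{prop:snap} and~\ref{prop:low}, this forces $n\geq c(\log(1/c_c))^m$ and $n\geq c(\log(1/c_c))^{m/2}$, respectively.

\section{Conclusions}\label{sec:con}

For compliant outputs, the Kolmogorov width limits the accuracy of every Galerkin model and the correlation of every model whose basis contains a snapshot. It does not limit the variance reduction that Galerkin models can provide. Choosing the basis for the context reduces the worst-case dimension to its square root, and no further improvement of the exponent is possible. One space achieves this for non-compliant outputs. For compliant outputs two spaces suffice, and for $d\geq4$ one does not.

These are asymptotic worst-case results, and we have not tested them numerically. The bases of Proposition~\ref{prop:main} encode a rational data-fit approximation and are no more efficient than evaluating that approximation directly. Their coefficient $\alpha$ may be as large as a power of the reciprocal error. A fixed layout can have much smaller widths than the worst case \cite{BC17}, and we claim no improvement for the particular $3\times3$ layout of \cite{Fa23}. Finally, the exact worst-case exponent for a single compliant space remains open. By \eqref{eq:known} and Proposition~\ref{prop:one}, it lies between $1/(d-1)$ and $1/(d-2)$.

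\end{document}
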